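# Beating Greedy for monotone submodular maximization over k-extendible systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Submodular maximization; Analysis of algorithms; Randomized Greedy; $k$-extendible systems

## Abstract

The greedy algorithm achieves a $(1/(k+1))$-approximation for maximizing a monotone submodular function over a $k$-extendible system, by an analysis that goes back to 1978. Better factors are known for subclasses such as intersections of $k$ matroids, but none was known for the whole class for any $k\ge2$. We give a randomized algorithm that achieves a $(1/(k+1-k^{-c}))$-approximation for every $k\ge 2$, where $c$ is an absolute constant. It uses only value and independence oracles, and its expected running time is polynomial in $k$ and the size $n$ of the ground set. We also show that, for fixed $k$, any constant improvement over $1/(k+1)$ requires $\Omega(n^2)$ independence queries.

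## 1. Introduction

For a set function $f:2^{\mathcal N}\to\mathbb R_+$, write $f(S|A):=f(S\cup A)-f(A)$. The function is monotone if these marginals are non-negative, and submodular if $f(u|A)\ge f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. Let $\mathcal I\subseteq 2^{\mathcal N}$ be a non-empty down-closed family, whose members are called independent. It is *$k$-extendible* [3] if, whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, there is a set $K\subseteq B-A$ with $|K|\le k$ and $B-K+u\in\mathcal I$. Examples include intersections of $k$ matroids, $k$-set packings and several scheduling constraints. We consider the problem of maximizing a monotone submodular function over a $k$-extendible system, with both given by oracles.

GREEDY repeatedly adds a feasible element of largest marginal. It achieves a $(1/(k+1))$-approximation [2,4]. For $k=1$ the system is a matroid, and the optimal factor $1-1/e$ is attainable [4]. For general $k$, Feldman, Harshaw, and Karbasi [5,6] showed that polynomially many queries cannot give $1-e^{-1/k}+\epsilon$, which is roughly $1/(k+1/2)$. To our knowledge, it has remained open for every $k\ge2$ whether the factor of GREEDY can be improved at all.

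Randomization is a natural thing to try. Residual Random Greedy (RRGREEDY) [7,8] adds a random element from a set of good choices. Bérczi, Chandrasekaran, Király, and Pillai [1] extended it to $k$ matroids by sampling from a fractional solution. They proved that it matches GREEDY, and suggested it as a route to better factors. The sampling and simultaneous variants of GREEDY for $k$-extendible systems also give exactly $1/(k+1)$ [5,6]. All known improvements for $k\ge2$ use exchange properties stronger than extendibility. Is extendibility alone enough to beat GREEDY? We show that it is.

### 1.1. Our contributions

Let $n:=|\mathcal N|$ and let OPT denote the optimum value.

**Theorem 1.1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given $k\ge2$, a $k$-extendible system and a monotone submodular function $f:2^{\mathcal N}\to\mathbb R_+$, it runs in expected time polynomial in $n$ and $k$ and returns an independent set $A$ with*
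$$\mathbb E[f(A)]\ \ge\ \frac{\mathrm{OPT}}{k+1-k^{-c}}.$$

The improvement does not depend on $n$, the rank, or the range of $f$. It is quantitatively small, and we do not determine the optimal factor.

Our algorithm searches over pairs of elements. The next result, proved in the appendix, shows that a quadratic number of queries is unavoidable. In particular, the factor of the nearly linear time greedy algorithms [6,14] is optimal among subquadratic algorithms.

**Theorem 1.2.** *Fix $k\ge2$ and $\gamma>0$. Every randomized algorithm that achieves a $(1/(k+1)+\gamma)$-approximation in expectation makes $\Omega(n^2)$ independence queries in the worst case. This holds even if $f$ is the rank function of a known partition matroid.*

We now outline the proof of Theorem 1.1. As in the analysis of RRGREEDY [1,8], we follow a subset $O$ of the optimum that can still be added to the current solution. Each added element removes at most $k$ elements from $O$, which we call its *victims*. The algorithm gains over $1/(k+1)$ whenever it recovers some of the value of victims. The difficulty is that it does not know who they are.

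By repeated runs, we learn a vector $z$ such that a dense sample from $z$ makes the elements of $O$ nearly redundant. Just before a part of $z$ is discarded or becomes infeasible, the algorithm may add a sparse sample from that part. If this yields no gain, then the instance is rigid: a typical added element immediately blocks the whole part of $z$ that duplicates its victims.

This rigidity can be observed through the oracles. Moreover, an element of $O$ cannot block every duplicate of another element of $O$, since the two are compatible. We deduce that there is a compatible pair $(x,v)$ in which $v$ recovers value that $x$ blocks. Adding such pairs yields a gain.

### 1.2. Related work

Local search achieves a $(1/(k+\epsilon))$-approximation for $k\ge 2$ matroids [9] and for $k$-exchange systems [10]. For matroid $k$-parity, Feldman and Ward [11] obtained the factor $1/(0.819k+O(\sqrt k))$, and Singer and Thiery [12] obtained $1/(k/2+o(k))$. For linear objectives, Hajiaghayi and Mittal [13] showed that the optimal factor is $(4+o(1))/k$. By [5,6], none of these guarantees extends to all $k$-extendible systems.

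We borrow several tools. The potential behind Lemma 3.1(a) is the one used in [1,8]. Lemma 2.1 is the concavity underlying continuous greedy [4]. Lemma 2.2 uses approximate separation in the manner of Carr and Vempala [17]. Improving a fractional guess of the optimum after each failed attempt is the round-or-cut method, which is used for related problems in [13].

### 1.3. Preliminaries

We assume without loss of generality that $f(\emptyset)=0$, that all singletons are independent, and that $f_{\max}:=\max_u f(u)>0$. Values of $f$ are rationals of polynomial length. For a vector $z$ we write $z(S):=\sum_{u\in S}z(u)$. Every monotone set function $h$ satisfies
$$h(Y|W)\ \ge\ h(Y'|W)-h(Y'|W\cup Y).\tag{1}$$

For $A\in\mathcal I$, let $\operatorname{span}(A):=A\cup\{u:A+u\notin\mathcal I\}$. An *extension* of $A$ is a set $X\subseteq\mathcal N-A$ with $A\cup X\in\mathcal I$.

**Lemma 1.3.** *Let $X$ and $O$ be extensions of $A$. There is a set $K\subseteq O$ with $|K|\le k|X|$ such that $O-K$ is an extension of $A\cup X$. In particular, $|O\cap\operatorname{span}(A\cup X)|\le k|X|$.*

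*Proof.* Suppose $X=\{x\}$. If $x\in O$, take $K=\{x\}$. Otherwise apply the definition to $A\subseteq A\cup O$. For general $X$, add its elements one at a time. $\square$

We also use the guarantee of online gradient ascent.

**Lemma 1.4** (Zinkevich [15]). *Let $r_1,\dots,r_R\in[-G,G]^n$ be arbitrary. Let $z_1=0$, and obtain $z_{i+1}$ by clipping each coordinate of $z_i+r_i/(G\sqrt R)$ to $[0,1]$. Then $\sum_i r_i\cdot(y-z_i)\le nG\sqrt R$ for all $y\in[0,1]^n$.*

## 2. A randomized greedy algorithm for k-extendible systems

Let $\epsilon:=k^{-c_0}$, where $c_0$ is a sufficiently large absolute integer. Set
$$m:=\epsilon^{-5},\quad \eta:=\epsilon^{6},\quad \rho:=\epsilon^{11},\quad \zeta:=\epsilon^{15},\quad \theta:=\epsilon^{16},\quad L:=2\lceil 17\log_2(1/\epsilon)\rceil .$$
The algorithm works in rounds. Each round is guided by a vector $z\in[0,1]^{\mathcal N}$ and builds an independent set from scratch.

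### 2.1. Shadows and pruning

Let $Z_s$ be a random set that contains each $u$ independently with probability $1-e^{-sz(u)}$, and let $Z:=Z_{\epsilon^{-3}}$. Give each element $u$ a new copy $\hat u$, its *shadow*, and write $\hat B:=\{\hat u:u\in B\}$. Define
$$F(S\cup\hat B):=\mathbb E\,[f(S\cup(B\cap Z))]\qquad(S,B\subseteq\mathcal N).$$
The function $F$ is monotone and submodular on $\mathcal N\cup\hat{\mathcal N}$, and it agrees with $f$ on subsets of $\mathcal N$.

**Lemma 2.1.** *Let $B\subseteq\mathcal N$, and let $W\subseteq\mathcal N\cup\hat{\mathcal N}$ be disjoint from $\hat B$. Then:*

1. $\sum_{u\in B}z(u)F(u|W\cup\hat B)\le\epsilon^3F(\hat B|W)$;
2. $F(\hat B|W)\le\epsilon^{-3}\sum_{u\in B}z(u)F(u|W)$;
3. *if $W\subseteq\mathcal N$, then* $F(\hat B|W)\le\epsilon^{-3}\rho^{-1}\,\mathbb E[f(B\cap Z_\rho|W)]$.

*Proof.* Let $G(s):=\mathbb E[F(B\cap Z_s|W)]$. Then $G(0)=0$ and $G(\epsilon^{-3})=F(\hat B|W)$. The derivative $G'(s)=\sum_{u\in B}z(u)\,\mathbb E[F(u|W\cup(B\cap Z_s))]$ is non-increasing, so $G$ is concave. The three claims compare $G(\epsilon^{-3})$ with $G'(\epsilon^{-3})$, $G'(0)$ and $G(\rho)$, respectively. $\square$

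The next procedure discards those parts of $z$ that a small extension could block. It discards few elements of any fixed extension.

**Lemma 2.2.** *There is a polynomial-time procedure* PRUNE *that, given $A\in\mathcal I$ and $U\subseteq\mathcal N-\operatorname{span}(A)$, returns $P\subseteq U$ such that:*

1. *$|P\cap O|\le 2k\,z(P)/m$ for every extension $O$ of $A$;*
2. *$z\big((U-P)\cap\operatorname{span}(A\cup X)\big)\le km|X|$ for every extension $X$ of $A$.*

*Proof.* Start with $P=\emptyset$, and write $V:=U-P$. Call an extension $C$ *dense* if $z(V\cap\operatorname{span}(A\cup C))>m|C|/2$. Whenever we find a dense $C$, we add $V\cap\operatorname{span}(A\cup C)$ to $P$ and restart. There are at most $n$ restarts, and Lemma 1.3 gives the first property.

To look for a dense extension, run the ellipsoid method [16] on
$$\{y\in\mathbb R_+^{V}:\ y\cdot z\ge m,\ \ y(C)\le1\text{ for every extension }C\subseteq V\}.$$
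Given $y\ge0$ with $y\cdot z\ge m$, build an extension $C\subseteq V$ greedily in non-increasing order of $y$. For $s>0$ let $C_s:=\{u\in C:y(u)\ge s\}$. Every $u\in V$ with $y(u)\ge s$ lies in $\operatorname{span}(A\cup C_s)$. If no $C_s$ is dense, then integrating over $s$ gives $y\cdot z\le m\,y(C)/2$, so the constraint of $C$ is violated. In polynomial time we therefore find a dense extension or prove that the polyhedron is empty.

In the latter case we stop. Let $Y:=V\cap\operatorname{span}(A\cup X)$. If $X=\emptyset$, then $Y=\emptyset$. Otherwise, by Lemma 1.3, the indicator vector of $Y$ divided by $k|X|$ satisfies all the constraints $y(C)\le1$. It must then violate $y\cdot z\ge m$, which is the second property. $\square$

### 2.2. One round

A round maintains a solution $A$, a set $U$ of elements whose shadows are still in use, and a set $Q$ of candidates. Let $\tau$ be the largest marginal $f(u|A)$ over $u\notin\operatorname{span}(A)$, with a maximum over the empty set taken to be $0$. For $x\notin\operatorname{span}(A)$, define
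$$S_x:=U\cap\operatorname{span}(A+x),\qquad W_x:=(A+x)\cup(\hat U-\hat S_x).$$
Thus $W_x$ consists of the solution and the remaining shadows after $x$ is added. We use two tests.

- Distinct $x,y\in Q$ are *linked* if $F(\hat S_x\cap\hat S_y\,|\,W_x\cup W_y)\ge\tau/2$.
- An ordered pair $(x,v)$ of distinct elements of $Q$ is *productive* if $A+x+v\in\mathcal I$, $\ f(v|A+x)\ge(1-\eta)\tau$, and $F(v|W_x)\ge\tau/(4k)$.

The round is stated in Fig. 1.

> **ROUND**$(z)$
>
> Initialize $A\leftarrow\emptyset$, $U\leftarrow\mathcal N$, $Q\leftarrow\mathcal N$. While $\tau>0$:
>
> 1. $P\leftarrow\text{PRUNE}(A,U)$ and $U\leftarrow U-P$.
> 2. Delete from $Q$ all of $\operatorname{span}(A)$ and every $u$ with $F(u|A\cup\hat U)>2\epsilon f(u|A)$. Let $\lambda:=\max_{u\in Q}f(u|A)$ and $\lambda_i:=(1-i\theta/L)\lambda$ for $0\le i\le L$.
> 3. If $\lambda<(1-\zeta)\tau$, choose $x\notin\operatorname{span}(A)$ with $f(x|A)=\tau$ (a *forced* iteration). Otherwise draw $j$ uniformly from $\{0,\dots,L-1\}$, let $H:=\{u\in Q:f(u|A)\ge\lambda_j\}$, and do the following.
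>    - If there is a productive pair $(x,v)$ with $x\in H$, choose one (a *paired* iteration).
>    - If not, let $J$ be a maximal subset of $H$ with no two linked elements, and draw $x$ uniformly from $J$ (a *uniform* iteration).
> 4. $C\leftarrow\emptyset$. Draw a fresh $Z_\rho$ and scan $(P\cup S_x)\cap Z_\rho$ in a fixed order. Add $u$ to $C$ if $u\notin\operatorname{span}(A\cup C)$ and $f(u|A\cup C)\ge(1-\eta)\tau$.
> 5. Do one of the following, each with probability $1/3$.
>    - $X\leftarrow\{x\}$. In this case the iteration is called *regular*.
>    - $X\leftarrow C$.
>    - If the iteration is paired, $X\leftarrow\{x,v\}$ with probability $\rho$. In all other cases $X\leftarrow\emptyset$.
> 6. $A\leftarrow A\cup X$ and $U\leftarrow U-\operatorname{span}(A)$.
>
> Return $A$.

**Fig. 1.** One round of the algorithm.

The expected number of iterations is at most $3n$. The values $\tau$ and $\lambda$ never increase.

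**Remark 2.3.** The marginals of $F$ are estimated by sampling. We need additive accuracy $\epsilon f(u|A)$ in line 2 and $\tau/(100k)$ in the two tests. The sampled quantities lie in $[0,f(u|A)]$ and $[0,n\tau]$, respectively. By Hoeffding's inequality, polynomially many samples per estimate make all estimates of the whole algorithm accurate, except with probability $\epsilon^{17}/(2k+2)$. In the analysis we replace every inaccurate estimate by the exact value, and we account for this at the end. In particular, after line 2,
$$F(u|A\cup\hat U)\le3\epsilon\tau\quad\text{for all }u\in Q.\tag{2}$$

### 2.3. Learning the vector z

An element $u\in P\cup S_x$ *fails* in an iteration if $f(u|A\cup C)<(1-\eta)\tau$ after line 4. In the first iteration we also declare that all of $P$ fails.

After the round, let $U_u$ be the set $U$ just before $u$ was deleted from it, and let $\tau_u$ be the value of $\tau$ in that iteration. If $u$ was never deleted, let $U_u$ be the final $U$ and let $\tau_u:=0$. Using a fresh copy of $Z$, define the reward
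$$r(u):=f(u|U_u\cap Z)-\epsilon^3\tau_u-\epsilon^{-1}\tau_u\cdot\mathbf 1[u\text{ fails in a regular iteration}].$$
An element that fails in a regular iteration is deleted from $U$ in that same iteration. Also, $|r(u)|\le G:=2f_{\max}/\epsilon$.

The full algorithm runs $R:=4n^2/\epsilon^8$ rounds, updates $z$ between rounds as in Lemma 1.4, and returns the best set found.

## 3. Analyzing the algorithm

Let $O^*$ be an optimum solution, and scale $f$ so that $f(O^*)=1$. We analyze a uniformly random round, and all expectations include this choice. Lemma 1.4 gives
$$\mathbb E[r(O^*)]\le\mathbb E[r\cdot z]+\epsilon^3.\tag{3}$$
Let $A_{\rm out}$ be the output of the round. Throughout this section we assume, for contradiction, that
$$(k+1)\,\mathbb E[f(A_{\rm out})]\le1+\epsilon^{17}.\tag{4}$$

We write $a\lesssim b$ if $a\le k^{O(1)}b$, where the exponent is absolute and independent of $c_0$. For a quantity $Y$ defined in each iteration, $\langle Y\rangle$ denotes the expectation of its sum over the iterations. If $Y$ is determined before line 5, then its sum over the regular iterations has expectation $\langle Y\rangle/3$. The *weight* of a class of iterations is $\langle\tau\cdot\mathbf 1[\text{the iteration is in the class}]\rangle$.

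We maintain an extension $O$ of $A$, initially $O^*$. When $X$ is added, we remove from $O$ the set $K$ of *victims* given by Lemma 1.3. For every $x\notin\operatorname{span}(A)$, fix before line 3 the set $K_x$ that would be removed if $X=\{x\}$, and let $O_x:=O-K_x$. If $x\in O$, then $K_x=\{x\}$. If $X=\{x,v\}$, we add $x$ first, so that $K\supseteq K_x$.

Within an iteration, $A,O,U,Q$ denote the sets just after line 2. All elements of $O\cup U\cup Q$ have marginal at most $\tau$ with respect to $A$. When the round ends, the elements left in $O\cup U$ have marginal zero.

For $x\notin\operatorname{span}(A)$, define five non-negative errors:
$$\begin{aligned}
\Delta_1(x)&:=k\tau-f(K_x|A\cup O_x)+f(x|A\cup O_x), &\qquad \Delta_4(x)&:=F(\hat S_x|A\cup O),\\
\Delta_2(x)&:=k\tau-F(K_x|W_x\cup O_x), & \Delta_5(x)&:=F(\hat S_x|W_x\cup K_x).\\
\Delta_3(x)&:=\textstyle\sum_{o\in K_x-Q}f(o|A),
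\end{aligned}$$
When they are all small, the blocked shadows $\hat S_x$ and the victims $K_x$ duplicate each other. We omit the argument when $x$ is the element chosen in line 3. Section 3.1 shows that the errors are small on average, and Section 3.2 derives the consequences for a single iteration.

### 3.1. Bounding the errors

We use the following totals:
$$\begin{aligned}
T&:=\langle\tau|X|\rangle, & T'&:=\langle\tau|X|\cdot\mathbf 1[\text{not regular}]\rangle, & \sigma&:=(k+1)T-1,\\
M&:=\mathbb E\Big[\sum_uz(u)\tau_u\Big], & \Pi&:=\langle\tau\, z(\{u:u\text{ fails}\})\rangle, & \Gamma&:=\langle\tau|P\cap O|\rangle,
\end{aligned}$$
$$D:=\langle F(\hat P\cup\hat S_x|A\cup O)\rangle+\epsilon^{-3}kmT'.$$
Note that $T=\langle\tau\rangle/3+T'$ and $\langle\tau|C|\rangle\le3T'$. Every added element has marginal between $(1-\eta)\tau$ and $\tau$, so $\mathbb E[f(A_{\rm out})]\le T\le2$.

**Lemma 3.1.** *The following hold.*

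(a) $\big\langle k\tau|X|-f(K|A\cup(O-K))\big\rangle+\big\langle f(X|A\cup(O-K))\big\rangle\le\sigma$, *and both summands are non-negative in every iteration.*

(b) *$T'\lesssim\rho(M+1)$ and $\Gamma\lesssim M/m$. Both $T-\mathbb E[f(A_{\rm out})]$ and $\sigma$ are $\lesssim\zeta+\eta T'$.*

(c) $D\lesssim\epsilon^{-3}(\sigma/\rho+\Pi+mT')$.

(d) $\mathbb E[F(\hat{\mathcal N})]\le1+\sigma+D$ *and* $\langle\Delta_2\rangle\le3(\sigma+D)$.

*Proof.* (a) The value $f(A\cup O)$ starts at $1$ and ends at $f(A_{\rm out})$. In an iteration it changes by $f(X|A\cup(O-K))-f(K|A\cup(O-K))$. So the left-hand side equals $kT+\mathbb E[f(A_{\rm out})]-1\le\sigma$. Non-negativity follows from $|K|\le k|X|$.

(b) A regular iteration deletes $P\cup S_x$ from $U$. Hence $\langle\tau|C|\rangle\le\rho\langle\tau z(P\cup S_x)\rangle\le3\rho M$. Pairs contribute at most $2\rho\langle\tau\rangle/3\le4\rho$ to $T'$. The bound on $\Gamma$ follows from Lemma 2.2(1). Since $f(x|A)\ge(1-2\zeta)\tau$, we have $T-\mathbb E[f(A_{\rm out})]\le2\zeta T+\eta T'$. Together with (4), this bounds $\sigma$.

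(c) Condition on everything before line 4, and let $B:=P\cup S_x$. Whether $u$ would be accepted at its turn is independent of whether $u\in Z_\rho$. If it would be rejected, then at the end of line 4 it fails or lies in $\operatorname{span}(A\cup C)$. Each rejected element has marginal at most $\tau$. Lemma 2.1(3) therefore gives
$$\epsilon^3F(\hat B|A\cup O)\le\rho^{-1}\mathbb E[f(C|A\cup O)]+\tau\,\mathbb E\big[z(\{u:u\text{ fails}\})+z(B')\big],$$
where $B'$ is the set of non-failing elements of $B\cap\operatorname{span}(A\cup C)$. By (a), $\langle f(C|A\cup O)\rangle\le3\sigma$.

It remains to bound $z(B')$. If $C=\emptyset$, then $B'=\emptyset$. Otherwise let $X^-$ be the set added in the previous iteration. Lemma 2.2(2), applied in that iteration, gives $z(B')\le km(|C|+|X^-|)$. In the first iteration $B'$ avoids $P$, so the same bound holds with $X^-=\emptyset$. If the previous iteration was regular, then $|X^-|=1\le|C|$. Since $\tau$ never increases, $\langle\tau z(B')\rangle\le km(2\langle\tau|C|\rangle+T')\lesssim mT'$.

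(d) Consider $\Psi:=F(A\cup O\cup\hat U)$ between iterations. It starts at no less than $\max\{1,F(\hat{\mathcal N})\}$ and ends at $f(A_{\rm out})$. Let $B$ be the set deleted from $U$ in an iteration, and let $A^+,O^+,U^+$ be the sets after it. Then $\Psi$ decreases by at most
$$F(\hat B|A\cup O)+F(K|A^+\cup O^+\cup\hat U^+).$$
In a regular iteration, $B=P\cup S_x$. In any other iteration, the shadows of $B-P$ contribute at most $\epsilon^{-3}km\tau|X|$, by Lemmas 2.1(2) and 2.2(2). So the first terms have expected sum at most $D$. The second term is at most $k\tau|X|$, and it equals $k\tau-\Delta_2$ in a regular iteration. Hence
$$\mathbb E[\max\{1,F(\hat{\mathcal N})\}]\le(k+1)T+D-\langle\Delta_2\rangle/3 ,$$
which gives both claims. $\square$

We now use the learning guarantee. Let $\phi(u):=F(u|\hat U_u)$. Given the course of the round, this is the expectation of the first term of $r(u)$.

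**Lemma 3.2.** *We have $\mathbb E[\phi(O^*)]\lesssim\epsilon^3$, $\ T'\lesssim\epsilon^{11}$, $\ \sigma\lesssim\epsilon^{15}$, $\ \Gamma\lesssim\epsilon^5$ and $D\lesssim\epsilon$.*

*Proof.* Elements leave $U$ in batches, in lines 1 and 6. Regard the final $U$ as a last batch. Apply Lemma 2.1(1) to each batch, with $W$ the set of shadows that remain after it. The bounds telescope to $\sum_uz(u)\phi(u)\le\epsilon^3F(\hat{\mathcal N})$. By Lemma 3.1(d),
$$\mathbb E[r\cdot z]\le\epsilon^3(1+\sigma+D)-\epsilon^3M-\Pi/(3\epsilon).\tag{5}$$

Say that $o\in O^*$ is *pruned early* if it is put into $P$ while it is in $O$. The values $\tau_o$ of these elements have expected sum $\Gamma$. For a victim $o$, let $\tau'_o$ be the value of $\tau$ when it became a victim. If $o\in O^*$ leaves $U$ and is not pruned early, then it became a victim in the same iteration or an earlier one, so $\tau_o\le\tau'_o$. The values $\tau'_o$ have expected sum at most $kT$.

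Let $Y$ be the union of $A_{\rm out}$ and all the sets $C$ of the round, so that $\mathbb E[f(Y)]\le T+3T'$. By submodularity, $\sum_{o\text{ victim}}f(o|Y)\ge1-f(Y)$. Therefore
$$\mathbb E\Big[\sum_{o\text{ victim}}\big(\tau'_o-f(o|Y)\big)\Big]\le\sigma+3T'.$$
Every term is non-negative. If $o$ is not pruned early and fails in a regular iteration, then its term is at least $\eta\tau_o$. Hence
$$\mathbb E[r(O^*)]\ge\mathbb E[\phi(O^*)]-\epsilon^3(kT+\Gamma)-\epsilon^{-1}\big(\Gamma+(\sigma+3T')/\eta\big).\tag{6}$$

Lemma 3.1 gives
$$T'\lesssim\epsilon^{11}(M+1),\quad \sigma\lesssim\epsilon^{15}+\epsilon^{17}M,\quad \Gamma\lesssim\epsilon^5M,\quad \epsilon^3D\lesssim\epsilon^4+\epsilon^6M+\Pi.\tag{7}$$
Combining (3), (5), (6) and (7), we obtain
$$\mathbb E[\phi(O^*)]+\epsilon^3M+\Pi/\epsilon\ \lesssim\ \epsilon^3+\epsilon^4M+\Pi .$$
For large $c_0$, the last two terms are absorbed by the left-hand side. Thus $\mathbb E[\phi(O^*)]\lesssim\epsilon^3$, $M\lesssim1$ and $\Pi\lesssim\epsilon^4$. Substituting into (7) completes the proof. $\square$

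We also need a finer comparison between $x$ and its victims. Fix an order of $O^*$, and let $w(o)$ be the marginal of $o$ with respect to its predecessors, so that $w(O^*)=1$. Define
$$\operatorname{val}(o):=\min\{w(o),f(o|A)\},\qquad g:=kf(x|A)-\sum_{o\in K_x}\operatorname{val}(o).$$
In an iteration that is not forced, $f(x|A)\ge(1-\theta)\lambda$. Moreover, $\operatorname{val}(o)\le\lambda$ for $o\in O\cap Q$, and $\operatorname{val}(o)-\lambda\le\zeta f(o|A)$ for all $o\in O$. In such an iteration, therefore,
$$g\ge-k\theta\tau-\zeta\Delta_3.\tag{8}$$

**Lemma 3.3.** *We have $\langle g\rangle\lesssim\epsilon\theta$, and the forced iterations have weight $\lesssim\epsilon$. Moreover,*
$$\langle\Delta_1\rangle\lesssim\epsilon^{15},\qquad\langle\Delta_3\rangle\lesssim\epsilon^2,\qquad\langle\Delta_2+\Delta_4+\Delta_5\rangle\lesssim\epsilon.$$

*Proof.* We have $\langle\Delta_1\rangle\le3\sigma$, $\ \langle\Delta_2\rangle\le3(\sigma+D)$ and $\langle\Delta_4\rangle\le D$. So these three bounds follow from Lemma 3.2.

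*The error $\Delta_3$.* Consider a regular iteration and an element $o\in K_x-Q$ that was not pruned early. It was deleted from $Q$ by the test in line 2, in some state $(A',U')$ with $A'\subseteq A$ and $o\in U'$. Then $U_o\subseteq U'$, so
$$\phi(o)\ge F(o|A'\cup\hat U')\ge\epsilon f(o|A')\ge\epsilon f(o|A).$$
Each element becomes a victim at most once. Hence $\langle\Delta_3\rangle/3\le\mathbb E[\phi(O^*)]/\epsilon+\Gamma\lesssim\epsilon^2$.

*The quantity $g$.* Expand $f(O^*|A_{\rm out})$ along the order of $O^*$. The term of a victim is at most its val at the time it became a victim, and the other terms vanish. Hence
$$1\le\mathbb E[f(A_{\rm out})]+\langle kf(x|A)-g\rangle/3+kT'.$$
Also, $\mathbb E[f(A_{\rm out})]\ge\langle f(x|A)\rangle/3+(1-\eta)T'$. With (4), this gives $\langle g\rangle/3\le\epsilon^{17}+k\eta T'\lesssim\epsilon\theta$.

*Forced iterations.* Here $g\ge0$. If also $\Delta_3<\tau/2$, then every element of $K_x$ has val at most $(1-\zeta)\tau$, so $g\ge\zeta\tau$. In either case $g\ge\zeta(\tau-2\Delta_3)$. Together with (8), this bounds the weight of the forced iterations by $(\langle g\rangle+k\theta\langle\tau\rangle)/\zeta+2\langle\Delta_3\rangle\lesssim\epsilon$.

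*The error $\Delta_5$.* The value $F(A\cup\hat U)$ starts at $F(\hat{\mathcal N})$ and ends at $f(A_{\rm out})$. It increases only when $X$ is added. By (2) and the bounds on forced iterations and on $T'$, these increases have expected sum $\lesssim\epsilon$. In a regular iteration, deleting $S_x$ then lowers the value by $F(\hat S_x|W_x)$. By Lemma 3.1(b) and (d),
$$\langle F(\hat S_x|W_x)\rangle/3\le(k+1)T+D-\mathbb E[f(A_{\rm out})]+k^{O(1)}\epsilon\le k\langle\tau\rangle/3+k^{O(1)}\epsilon .$$
On the other hand, by (2),
$$\Delta_5=F(\hat S_x|W_x)+F(K_x|W_x\cup\hat S_x)-F(K_x|W_x)\le F(\hat S_x|W_x)+(\Delta_3+3k\epsilon\tau)-(k\tau-\Delta_2).$$
Summing over the iterations gives $\langle\Delta_5\rangle\lesssim\epsilon$. $\square$

### 3.2. The structure of an iteration

Call $x$ *tight* if $\Delta_1(x)\le\eta\tau$ and $\Delta_2(x)+\dots+\Delta_5(x)\le\tau/(100k)$. By Lemma 3.3 and Markov's inequality,
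$$\text{the iterations whose chosen element is not tight have weight}\lesssim\epsilon.\tag{9}$$

Let $x$ be tight. The bound on $\Delta_1$ implies $x\notin O$ and $|K_x|=k$. Any $k-1$ victims have total marginal at most $(k-1)\tau$. So every $o\in K_x$ satisfies
$$f(o|A\cup(O-o))\ge(1-\eta)\tau,\qquad F(o|W_x\cup(O-o))\ge\tau-\Delta_2(x).\tag{10}$$
The first inequality and the bound on $\Delta_3$ imply $K_x\subseteq Q$.

**Lemma 3.4.** *If distinct tight elements $x,y\in Q$ have $K_x\cap K_y\ne\emptyset$, then they are linked.*

*Proof.* Let $o\in K_x\cap K_y$ and $h:=F(\,\cdot\,|A\cup(O-o))$. Put $Y:=(\hat S_x-\hat S_y)+y$. Then $Y\subseteq W_y$ and $W_x\cup W_y=W_x\cup Y$.

We have $h(o)\le\tau$ and $h(Y|o)\le\Delta_4(x)+\Delta_1(y)$. By (10), $h(o|Y)\ge\tau-\Delta_2(y)$. Therefore
$$h(Y)=h(o)+h(Y|o)-h(o|Y)\le\Delta_4(x)+\Delta_1(y)+\Delta_2(y).$$
Using (1) and (10),
$$F(o|W_x\cup W_y)\ge h(o|W_x\cup Y)\ge h(o|W_x)-h(Y)\ge0.9\tau.$$
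Finally, (1) and (2) give $F(\hat S_x\cap\hat S_y|W_x\cup W_y)\ge0.9\tau-3\epsilon\tau$, so the test declares $x$ and $y$ linked. $\square$

The next lemma is where we use that the elements of $O$ are compatible with one another.

**Lemma 3.5.** *Let $y\in Q$.*

1. *If $y$ is tight and is linked to $o\in O\cap Q$, then $(o,v)$ is productive for some $v\in K_y$.*
2. *At most $3k^2+3k\Delta_5(y)/\tau$ elements of $O\cap Q$ are linked to $y$.*

*Proof.* For $o\in O$, let $Y_o:=\hat S_o\cap\hat S_y$. If $o$ is linked to $y$, then $F(Y_o|W_o\cup W_y)\ge0.49\tau$.

For the first claim, let $W:=W_o\cup W_y$. Since $F(Y_o|W\cup K_y)\le\Delta_5(y)$, inequality (1) gives $F(K_y|W)\ge0.48\tau$. So some $v\in K_y\subseteq Q$ has $F(v|W_o)\ge F(v|W)\ge0.48\tau/k$. We have $v\ne o$ because $o\in W$. The set $A+o+v\subseteq A\cup O$ is independent, and $f(v|A+o)\ge(1-\eta)\tau$ by (10). Thus $(o,v)$ is productive.

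For the second claim, note that $u\in S_o$ implies $o\in\operatorname{span}(A+u)$. By Lemma 1.3, each shadow therefore lies in at most $k$ of the sets $Y_o$. Order $\hat S_y$, and give each shadow its marginal with respect to $W_y$ and its predecessors. By submodularity, the marginals of the shadows in $Y_o$ sum to at least $F(Y_o|W_y\cup(\hat S_y-Y_o))\ge F(Y_o|W_o\cup W_y)$. Hence
$$\sum_{o\in O}F(Y_o|W_o\cup W_y)\le kF(\hat S_y|W_y)\le k(k\tau+\Delta_5(y)).$$
Each linked $o$ contributes at least $0.49\tau$ to the left-hand side. $\square$

**Lemma 3.6.** *If $(x,v)$ is productive and $x$ is tight, then $f(\{x,v\}|A\cup O_x)\ge\tau/(5k)$. Consequently, the paired iterations have weight $\lesssim\epsilon$.*

*Proof.* Let $W:=W_x\cup O_x$. By (1) and (2),
$$F(\hat S_x|W)\ge F(K_x|W)-F(K_x|W\cup\hat S_x)\ge k\tau-\Delta_2(x)-3k\epsilon\tau.$$
On the other hand,
$$\begin{aligned}F(\hat S_x|W+v)&\le F(\hat S_x|W_x+v)=F(\hat S_x|W_x)+F(v|W_x\cup\hat S_x)-F(v|W_x)\\&\le k\tau+\Delta_5(x)+3\epsilon\tau-0.24\tau/k.\end{aligned}$$
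By (1), $F(v|W)\ge\tau/(5k)$. The first claim follows because $A\cup O_x\subseteq W$.

A paired iteration adds $\{x,v\}$ with probability $\rho/3$, and then $K\supseteq K_x$. By Lemma 3.1(a), the paired iterations with tight $x$ have weight at most $15k\sigma/\rho\lesssim\epsilon$. The other paired iterations are covered by (9). $\square$

### 3.3. Proof of Theorem 1.1

In an iteration that is not forced, let
$$n_i:=|\{o\in O\cap Q:\operatorname{val}(o)\ge\lambda_i\}|\qquad(0\le i\le L).$$
These numbers are determined before $j$ is drawn. The elements counted by $n_j$ lie in $H$.

Consider a uniform iteration. Each $o\in O\cap H$ either belongs to $J$ or is linked to a member of $J$. In the first case $o$ is not tight. In the second case that member is not tight, by Lemma 3.5(1), since the iteration is not paired. By Lemma 3.5(2),
$$n_j\le\sum_{y\in J\text{ not tight}}\big(4k^2+3k\Delta_5(y)/\tau\big).$$
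Since $x$ is uniform in $J$, (9) and Lemma 3.3 give
$$\big\langle\,\tau\cdot\mathbf 1[\text{uniform}]\cdot n_j/|J|\,\big\rangle\lesssim\epsilon.\tag{11}$$
By Lemma 3.4, the tight members of $J$ have pairwise disjoint sets of victims. So for every $i$, over the choice of $x\in J$,
$$\Pr\big[x\text{ is tight and some }o\in K_x\text{ has }\operatorname{val}(o)\ge\lambda_i\big]\le n_i/|J|.\tag{12}$$

Call an iteration *close* if it is uniform, $x$ is tight, and some $o\in K_x$ has $\operatorname{val}(o)\ge\lambda_{j+1}$. We prove two claims that cannot both hold.

**Claim 3.7.** *The iterations that are not close have weight $\lesssim L\epsilon$.*

*Proof.* We first bound the negative part of $g$. Forced iterations have $g\ge0$. If $g<0$ in a uniform iteration, then some $o\in K_x$ has $\operatorname{val}(o)>f(x|A)\ge\lambda_j$. By (9), (11), (12) and Lemma 3.6, the iterations with $g<0$ therefore have weight $\lesssim\epsilon$. By (8),
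$$\langle\max\{-g,0\}\rangle\lesssim\theta\epsilon+\zeta\langle\Delta_3\rangle\lesssim\epsilon\theta.$$
Lemma 3.3 now gives $\langle\max\{g,0\}\rangle\lesssim\epsilon\theta$.

If a uniform iteration with tight $x$ is not close, then $g\ge k(\lambda_j-\lambda_{j+1})\ge\theta\tau/L$. So these iterations have weight $\lesssim L\epsilon$. Every other iteration that is not close is forced, is paired, or has an $x$ that is not tight. Those have weight $\lesssim\epsilon$. $\square$

**Claim 3.8.** *In each iteration that is not forced, one can choose an index $j^*\in\{0,\dots,L-1\}$ before $j$ is drawn, so that the close iterations with $j=j^*$ have weight $\lesssim\epsilon$.*

*Proof.* Let $N(s):=|\{o\in O^*:w(o)\ge s\}|$, so that $n_L\le N(\lambda/2)$. Call an iteration that is not forced *crowded* if $n_{L/2}>\epsilon\theta N(\lambda/2)$, and *sparse* otherwise.

Consider a crowded iteration. Since $2^{L/2}\ge1/(\epsilon\theta)$, some $j^*$ with $L/2\le j^*<L$ has $n_{j^*+1}\le2n_{j^*}$. By (11) and (12), the crowded close iterations with $j=j^*$ have weight $\lesssim\epsilon$.

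In a sparse iteration, take $j^*:=0$. Partition the positive reals into intervals whose endpoints are consecutive powers of $1-\theta/4$. Fix an interval that contains the value $\lambda$ of some sparse iteration. Consider the first such iteration, and let $\mu$ be its value of $\lambda$.

Every regular, sparse, close iteration with $j=0$ and with $\lambda$ in this interval removes from $O$ an element $o\in Q$ with
$$\operatorname{val}(o)\ge(1-\theta/L)(1-\theta/4)\mu\ge(1-\theta/2)\mu.$$
The sets $O$ and $Q$ only shrink, and val never increases. So $o$ was counted by $n_{L/2}$ in the first iteration. Hence there are at most $\epsilon\theta N(\mu/2)$ such iterations, and each has $\tau\le2\mu$.

Summing over the intervals, the values $\tau$ of these iterations add up to at most
$$2\epsilon\theta\sum_{\mu}\mu N(\mu/2)=2\epsilon\theta\sum_{o\in O^*}\ \sum_{\mu\le2w(o)}\mu=2\epsilon\theta\sum_{o\in O^*}O(w(o)/\theta)=O(\epsilon).$$
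Dropping the requirement of being regular multiplies the expectation by $3$. $\square$

We can now prove the main theorem.

*Proof of Theorem 1.1.* Assume (4). Lemma 3.1(a) gives $\sigma\ge0$, so $\langle\tau\rangle=3(T-T')\ge3/(k+1)-3T'$. By Lemmas 3.2 and 3.3, the iterations that are not forced have weight at least $1/(k+1)$. Among them, those with $j=j^*$ have weight at least $1/((k+1)L)$. By Claims 3.7 and 3.8, this weight is $\lesssim L\epsilon$. Thus $1\lesssim L^2\epsilon$. Since $L=O(\log(1/\epsilon))$, this is false when $c_0$ is a sufficiently large absolute constant.

So (4) fails. The best of the $R$ rounds is at least as good as a random one. After accounting for inaccurate estimates as in Remark 2.3, the expected value of the output is at least
$$\frac{1+\epsilon^{17}/2}{k+1}\ \ge\ \frac1{k+1-\epsilon^{17}}.$$
This proves the theorem with $c=17c_0$. There are polynomially many rounds, and each takes expected time polynomial in $n$ and $1/\epsilon$. $\square$

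## 4. Conclusions and open problems

We showed that GREEDY is not optimal for monotone submodular maximization over $k$-extendible systems for any $k\ge2$, although its factor is optimal among algorithms with subquadratically many independence queries. The reciprocal of the best factor achievable with polynomially many queries lies between $1/(1-e^{-1/k})$ and $k+1-k^{-c}$.

Several questions remain. Can the upper bound be lowered to $k+1-\gamma$ for an absolute constant $\gamma>0$, or even to $k+1/2+o(1)$? Can GREEDY be beaten deterministically? Can it be beaten with $\tilde O(n^2)$ queries, matching Theorem 1.2?

## Appendix A. Proof of Theorem 1.2

Partition $\mathcal N$ into $k+1$ classes of size $s:=n/(k+1)$, and let $f(S)$ be the number of classes that $S$ meets. Let $\mathcal I_0$ consist of the sets of at most two elements that lie within one class. Let $O^*$ contain one uniformly random element of each class, and let $\mathcal I:=\mathcal I_0\cup2^{O^*}$. Then $\mathrm{OPT}=k+1$, while every set in $\mathcal I_0$ has value at most $1$.

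We check that $\mathcal I$ is $k$-extendible. Let $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$.

- If $|B|\le2$, take $K:=B-A$.
- If $B+u\subseteq O^*$, take $K:=\emptyset$.
- Otherwise $B\subseteq O^*$ and $u\notin O^*$, so $A+u$ lies within the class of $u$. Let $K$ consist of the at most $k$ elements of $B$ outside that class.

Fix the random bits of an algorithm that makes at most $q$ independence queries. Run it with answers from $\mathcal I_0$, stopping it if it attempts more than $q$ queries. This determines at most $q+1$ sets, counting the output. Each of them is a subset of $O^*$ of size at least two with probability at most $1/s^2$. If none of them is, then the algorithm behaves identically on $\mathcal I$, and its output lies in $\mathcal I_0$.

The expected value of the output is therefore at most $1+k(q+1)/s^2$. For this to reach $1+\gamma(k+1)$, we need $q+1\ge\gamma s^2=\Omega(n^2)$. $\square$
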